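# Cloning Bridge-Nodes in Agglomerative Clustering: A Tight Trade-off Between Overlap and Error on Fully Labeled Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower a similarity threshold step by step, and call a pair of objects must-link if it lies above the threshold and cannot-link otherwise. We ask how well one agglomerative clustering that may clone nodes can compete, at every threshold, with the partition that violates the fewest links at that threshold. For every fixed bound ω < 1 on the overlap measure of Scripps and Tan, the best possible ratio on n nodes is Θ(n^{1/m}), where m = ⌊1/(1−ω)⌋. With poly(1/ε)·log n copies of each node the ratio falls to 1+ε, and any constant ratio requires Ω(log n) copies. Our algorithms are deterministic, online, and polynomial-time for fixed ε. They never separate a pair once joined, whereas online correlation clustering without clones has ratio Θ(n). If pairs may be left unlabeled, we show that deterministic online algorithms with polylogarithmically many copies still have nearly linear ratio.

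## 1. Introduction

Agglomerative clustering builds a dendrogram by merging clusters, and it never undoes a merge. This makes it vulnerable to what Scripps and Tan [20] call *bridge-nodes*, which resemble several mutually dissimilar objects. The word *spring* may first be linked to *coil*, then at a lower threshold to a group of words about water, and finally to a larger group about seasons. At each step the algorithm must either ignore the new links or chain unrelated topics together.

Scripps and Tan observed experimentally that the standard linkage rules make one or the other of these errors. Their remedy was to clone the bridge-node, with the warning that heavy overlap makes clusters uninformative. Their MIN-CUT algorithm treats one fixed choice of thresholds, and they left weighted data open. Two questions remain. Must every linkage rule fail in this way? If so, how much overlap repairs it?

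We answer both questions when a single threshold separates must-links from cannot-links. The benchmark is the best partition, chosen afresh at each threshold. We prove that:

1. with overlap at most ω, the best ratio achievable at all thresholds is Θ(n^{1/m}), where m = ⌊1/(1−ω)⌋ (Theorems 2 and 3);
2. ratio 1+ε is achievable in polynomial time with poly(1/ε)·log n copies per node, and the factor log n is necessary (Theorems 1 and 4); and
3. if unlabeled pairs are allowed and the cannot-links stay fixed, ratio 1+ε is still achievable offline, but deterministic online algorithms fail when nodes arrive with unlabeled pairs (Theorems 5 and 6).

Thus any fixed overlap below 1/2 leaves the ratio linear, overlap 1/2 reduces it to √n, and overlap 2/3 reduces it to n^{1/3}.

The algorithms in items 1 and 2 are online. They therefore apply to online correlation clustering, for which Mathieu, Sankur and Schudy [19] proved an Ω(n) lower bound. Cloning removes this barrier without recourse, advice or random arrival order.

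Section 2 sets up the model and Section 3 proves the lower bounds. Sections 4 and 5 give the two algorithms. Section 6 treats unlabeled pairs, Section 7 reviews related work, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Graph Representation

DEFINITION 1 [*Sweep*]: *A sweep is a sequence of graphs $G_0\subseteq G_1\subseteq\cdots$ on a set $V$ of $n$ nodes. At time $t$ the edges of $G_t$ are the must-links (ML), and all other pairs are cannot-links (CL).*

Lowering a threshold on a similarity matrix gives a sweep. So does the arrival of nodes one at a time, if we regard future nodes as isolated. Our algorithms leave isolated nodes alone. We write $N[v]$ for the set consisting of $v$ and its current ML neighbors, and $d(v)=|N[v]|$.

### 2.2 Clones and Metrics

A *clustering* $\mathcal C$ is a family of sets covering $V$. Two nodes are *together* if some cluster contains both. As in [20], an ML pair that is not together is *incomplete*, and a CL pair that is together is *impure*. Both kinds are *violated*.

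Let $\mathrm{viol}_t(\mathcal C)$ be the number of violated pairs at time $t$, and let $\mathrm{OPT}_t$ be its minimum over partitions of $V$. The number of *additional nodes* is $\mathrm{add}(\mathcal C)=\sum_{K\in\mathcal C}|K|-n$. The *overlap* is $\mathrm{add}/(n+\mathrm{add})$.

DEFINITION 2 [*Nested Sequence*]: *Clusterings $\mathcal C_0,\mathcal C_1,\dots$ are nested if each cluster of $\mathcal C_t$ lies in a cluster of $\mathcal C_{t+1}$. They have ratio $c$ if $\mathrm{viol}_t(\mathcal C_t)\le c\cdot\mathrm{OPT}_t$ for all $t$.*

DEFINITION 3 [*Algorithm with m Copies*]: *Such an algorithm starts with $m$ singleton copies of each node and may only merge clusters. At time $t$ it reports as $\mathcal C_t$ the inclusion-maximal node sets of its clusters, each listed once. It is online if it has seen only $G_0,\dots,G_t$.*

The output of such an algorithm is nested and has overlap at most $1-1/m$.

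### 2.3 Comparison with a Partition

In each analysis we fix a time $t$ and a partition $P$, whose members we call *parts*. Let $e(v)$ be the number of pairs at $v$ that $P$ violates at time $t$. If $v$ lies in the part $C$, then $e(v)=|N[v]\,\triangle\, C|$. Write $e(C)=\sum_{v\in C}e(v)$, so that $e(V)=2\,\mathrm{viol}_t(P)$.

An ML edge between different parts that appeared before time $t$ is still violated at time $t$. We use this fact throughout. Following [19], the *leader* of a set $K$ is a part that contains the most nodes of $K$, with ties broken in a fixed way. Every other part contains at most half of $K$.

## 3. Effect of Bridge-Nodes on Agglomerative Clustering

Both bounds in this section hold even if the whole sweep is known in advance.

### 3.1 One Bridge-Node

THEOREM 1. *Suppose $r=\lfloor (n/2)^{1/m}\rfloor\ge2$. There is a sweep, realizable by node arrivals, on which no algorithm with $m$ copies has ratio $r-1$. In particular, a constant ratio requires $m=\Omega(\log n)$.*

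PROOF: Take a node $v$ and disjoint sets $C_0,\dots,C_m$ of other nodes with $|C_i|=r^i$. This uses at most $2r^m\le n$ nodes. Let $G_i$ be the union of the cliques $C_j\cup\{v\}$ for $j\le i$. Then $\mathrm{OPT}_i\le\sum_{j<i}r^j<r^i/(r-1)$.

With ratio $r-1$, fewer than $r^i$ pairs are violated at time $i$. Hence some $x_i\in C_i$ is in no violated pair leaving $C_i$. At time $i$, some copy of $v$ therefore shares a cluster with $x_i$ and with no $x_j$, $j<i$. The copy chosen at time $j$ is still with $x_j$, so these $m+1$ copies are distinct, a contradiction. ■

### 3.2 Bounded Overlap

That example needs many copies of only one node, so its overlap can be negligible. To bound the overlap we make almost every node a bridge.

THEOREM 2. *Fix $\omega\in[0,1)$ and let $m=\lfloor1/(1-\omega)\rfloor$. There is $c>0$ such that, for all large $n$, some sweep admits no nested sequence with overlap at most $\omega$ and ratio $c\,n^{1/m}$.*

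PROOF: Fix a small $\tau\le1/5$, depending on $\omega$. There is $q$ such that, for all large $N$, some $q$-regular multigraph on $N$ vertices has a random-walk matrix whose nontrivial eigenvalues are at most $\tau$ in absolute value [16].

Put $L=\lceil\tau^{-3}\rceil$, $r=\lfloor(n/(Lq^m))^{1/m}\rfloor$ and $N=Lr^m$. Our nodes are the $n'=Nq^m=(1-o(1))n$ walks $(x_0,\dots,x_m)$ of length $m$ in this multigraph, together with $n-n'$ isolated nodes.

For $0\le i\le m$, divide the $N$ vertices into blocks of size $r^i$. Let $P_i$ partition the walks by the block of $x_i$. Its parts have size $s_i=q^mr^i\le\tau^3n'$. In $G_i$, join two walks if they share a part of some $P_j$ with $j\le i$. The partition $P_i$ shows that
$$\mathrm{OPT}_i\le\sum_{j<i}n's_j/2\le n's_i/r .$$

Suppose a nested sequence has ratio $\tau r$, so that it violates at most $\tau n's_i$ pairs at time $i$. Let $K$ range over its final clusters, restricted to the walks. Since $G_m$ has at most $n's_m$ edges, $\binom{|K|}2\le2n's_m\le2\tau^3n'^2$. Hence $|K|\le\tau n'$.

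Give the walks the uniform probability measure, and let $E_i$ be the operator that averages a function over the parts of $P_i$. There are $n's_i$ ordered pairs within parts of $P_i$, including the diagonal. By nestedness, all but $2\tau n's_i$ of them are together at the end. Therefore
$$\sum_K\|E_i1_K\|^2=\frac1{n's_i}\sum_K\sum_{C\in P_i}|K\cap C|^2\ge1-2\tau.\tag{1}$$

Fix $K$, and put $\mu=|K|/n'$ and $f_i=E_i1_K-\mu$. Each $f_i$ has mean zero and depends only on $x_i$. The eigenvalue bound thus gives $|\langle f_i,f_j\rangle|\le\tau\|f_i\|\|f_j\|$ for $i\ne j$. For $Z=\sum_i\|f_i\|^2$ we get
$$Z=\Big\langle1_K,\sum_if_i\Big\rangle\le\sqrt{\mu\,(1+m\tau)Z}.$$
So $Z\le(1+m\tau)\mu$, and
$$\sum_i\|E_i1_K\|^2=Z+(m+1)\mu^2\le(1+(2m+1)\tau)\mu .$$
Summing over $K$ and using (1),
$$\sum_K|K|\ge\frac{(m+1)(1-2\tau)}{1+(2m+1)\tau}\,n'.$$
Since $m+1>1/(1-\omega)$, this exceeds $n/(1-\omega)$ for small $\tau$ and large $n$. The overlap then exceeds $\omega$. Finally, $\tau r=\Omega(n^{1/m})$. ■

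## 4. Handling Bridge-Nodes with m Copies

### 4.1 LAYERS

Our first algorithm runs a form of average-link in $m$ independent layers. Each layer holds one copy of every node and serves one range of cluster sizes.

**Table 1: LAYERS Algorithm**

> Let $R=\max(2,\lceil n^{1/m}\rceil)$. At each time, in each layer $j=0,\dots,m-1$, put $s=s_j=R^j$ and apply these rules until neither applies.
>
> **START** (only if $s>1$). If there are a node $u$ and a set $A\subseteq N[u]$ of $s$ nodes that are singletons in this layer, with $|N[u]\setminus N[v]|\le s/3$ for all $v\in A$, merge $A$ into one cluster.
>
> **MERGE.** If two clusters $A,B$ satisfy $|A|\le|B|$, $|B|\ge s$ and $|A|+|B|\le4Rs$, and at least $2/3$ of the pairs in $A\times B$ are ML, merge them.

THEOREM 3. *LAYERS is a deterministic, online, polynomial-time algorithm with $m$ copies. On every sweep and at every time,*
$$\mathrm{viol}_t(\mathcal C_t)+\mathrm{add}(\mathcal C_t)=O(n^{1/m})\cdot\mathrm{OPT}_t,$$
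*with an absolute implied constant.*

Theorems 2 and 3 together give the ratio $\Theta(n^{1/m})$ for overlap $\omega$.

### 4.2 Proof of Correctness

Let $P$ be optimal at time $t$. Call $v$ *bad* in layer $j$ if $e(v)\ge s_j/12$, and let $b_j$ be the number of such nodes. A *stray* of a cluster is a member outside its leader.

LEMMA 1. *Every cluster has at most 12 times as many strays as bad nodes.*

PROOF: We use induction over the rules applied. After START, a stray $v$ has $|N[v]\cap A|\ge2s/3$, while its own part contains at most $s/2$ nodes of $A$. Thus $e(v)\ge s/6$, and $v$ is bad.

Consider MERGE. If $A$ and $B$ have the same leader, their numbers of strays add. Otherwise at most half of the pairs in $A\times B$ lie within a part. This is clear if either leader holds at most half of its cluster. If the leaders hold fractions $a,b>1/2$, the fraction of such pairs is at most $a(1-b)+(1-a)b\le1/2$.

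So $P$ violates at least $|A||B|/6$ ML edges in $A\times B$. A node of $A$ that is not bad lies on fewer than $s/12\le|B|/12$ of them. Hence at least $|A|/12$ nodes of $A$ are bad. The union has at most $|A|$ more strays than $B$, which completes the induction. ■

In layer $j$, *mark* the bad nodes and the strays. Call a cluster *sound* if at most a tenth of it is marked. Call a node *exceptional* if it is marked or its cluster is not sound. By Lemma 1 there are at most $130b_j$ exceptional nodes.

Assign each part $C$ to the least $j$ with $|C|\le3Rs_j$. Such a layer exists because $R^m\ge n$.

LEMMA 2. *For each part $C$ there is a set $K_C$, either empty or a cluster in the layer of $C$, such that $|C\setminus K_C|$ is at most three times the number of exceptional nodes of $C$ in that layer.*

PROOF: Suppose $C$ leads two sound clusters $A,B$ with $|A|\le|B|$ and $|B|\ge s$. Each unmarked node of $A$ has at least $(0.9-1/12)|B|$ neighbors in $B$. The ML density is therefore at least $0.9(0.9-1/12)>2/3$. Also $|A|+|B|\le|C|/0.9\le4Rs$. Thus MERGE applies, a contradiction.

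So if $C$ leads a sound cluster of size at least $s$, it leads no other sound cluster. That cluster contains all non-exceptional nodes of $C$, and we take it as $K_C$.

Otherwise put $K_C=\emptyset$. If $s=1$, all of $C$ is exceptional. If $s>1$, the non-exceptional nodes of $C$ are singletons. Suppose there are at least $2s$ of them, and let $u$ be one. At least $s$ of them lie in $N[u]$, and each such $v$ has $|N[u]\setminus N[v]|\le e(u)+e(v)<s/6$. Then START applies, a contradiction. Since $|C|>3s$, more than a third of $C$ is exceptional. ■

PROOF OF THEOREM 3: Call the nodes of $C\setminus K_C$ *lost*. The parts assigned to layer $j$ have $O(b_j)$ lost nodes in total.

A pair that $\mathcal C_t$ violates and $P$ does not is of one of two kinds.

- It is an ML pair within a part and has a lost endpoint. A lost node of layer $j$ accounts for at most $3Rs_j$ such pairs.
- It is a CL pair across parts and has an endpoint that is a stray of a cluster containing the pair. A stray of layer $j$ accounts for at most $4Rs_j$ such pairs.

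Now consider additional nodes. The reported clusters of the form $K_C\subseteq C$ are disjoint, so $\mathrm{add}(\mathcal C_t)$ is at most the total size of the other reported clusters. Those of layer $j$ that contain a stray have total size $O(Rs_jb_j)$.

Each remaining one lies in a part $C$ and, by maximality, contains a lost node. Suppose $C$ is assigned to layer $j$. The clusters inside $C$ that contain a given node have total size $O(Rs_j)$. Indeed, layers up to $j$ contribute at most $8Rs_j$, the next two contribute at most $2|C|$, and later layers contribute only the singleton.

Altogether, $\mathrm{viol}_t+\mathrm{add}\le\mathrm{OPT}_t+O(R)\sum_js_jb_j$. Since $R\ge2$,
$$\sum_js_jb_j=\sum_v\ \sum_{j:\,s_j\le12e(v)}s_j\le24\,e(V)=48\,\mathrm{OPT}_t .$$
Both rules can be tested in polynomial time, and each application reduces the number of clusters. ■

## 5. Toward the Optimal Partition

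With logarithmically many copies, LAYERS has a large constant ratio. We now reduce the ratio to $1+\varepsilon$, and we also allow weights.

A *weighted sweep* gives each pair a rational weight $w_t\in[-1,1]$ that is nondecreasing in $t$. The pairs of positive weight are ML and the others are CL. Let $\mathrm{cost}_t$ be the sum of $|w_t|$ over the violated pairs.

THEOREM 4. *For each fixed $\varepsilon\in(0,1/2)$ there is a deterministic, online, polynomial-time algorithm with $\varepsilon^{-O(1)}\log n$ copies such that, for every weighted sweep, every time $t$ and every partition $P$,*
$$\mathrm{cost}_t(\mathcal C_t)\le\mathrm{cost}_t(P)+\varepsilon\,\mathrm{viol}_t(P),\qquad\mathrm{add}(\mathcal C_t)\le\varepsilon^{-O(1)}\,\mathrm{viol}_t(P).$$
*In particular, it has ratio $1+\varepsilon$ on every sweep.*

Scripps and Tan proposed the objective $Q=\lambda_1\cdot\text{incomplete}+\lambda_2\cdot\text{impure}+\lambda_3\cdot\mathrm{add}$, with $\lambda_3$ much smaller than $\lambda_1$ and $\lambda_2$. Apply Theorem 4 with weights proportional to $\lambda_1$ and $-\lambda_2$. For fixed $\lambda_1,\lambda_2,\varepsilon>0$ and a sufficiently small constant $\lambda_3$, we obtain $Q(\mathcal C_t)\le(1+\varepsilon)Q(P)$ for every threshold and every partition $P$.

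### 5.1 SEED-JOIN-OPEN

Assume $\varepsilon\le1/100$. We prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$, which suffices by rescaling. Put
$$\gamma=\varepsilon^4,\quad\beta=\varepsilon^5,\quad\eta=\varepsilon^{10},\quad\rho=\frac{\eta\gamma}{20},\quad\zeta=\varepsilon\rho,\quad r=\Big\lceil\frac{16}{\zeta^2}\Big\rceil,\quad\delta=\frac{\zeta\varepsilon^2}{40r^2}.$$

The *gain* of a pair is its current weight if it is not yet together, and zero otherwise. We write $g(A)$, $g(A,B)$ and $g(v,A)$ for the total gain within $A$, between disjoint sets $A$ and $B$, and between $v$ and $A\setminus\{v\}$.

DEFINITION 4 [*Fit, Halo*]: *A node $v$ fits a set $S$ if $|N[v]\,\triangle\,S|\le\gamma|S|$. The halo of $S$ consists of $S$ and all $v$ with $|N[v]\cap S|\ge\varepsilon|S|/4$. The set $S$ is active if its halo has at most $4\eta|S|$ nodes outside $S$.*

DEFINITION 5 [*Solid Set*]: *A set $A$ with $|A|\ge2$ is solid if $d(v)\le|A|/\delta$ for all $v\in A$, and $g(B,A\setminus B)\ge\delta|B||A\setminus B|$ for all $B\subseteq A$.*

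The *class* of a set $S$ is $\lfloor\log_{1+\eta}|S|\rfloor$. Its *scale* is the power of two $\sigma$ with $\sigma\le|S|<2\sigma$.

**Table 2: SEED-JOIN-OPEN Algorithm**

> At each time, make these moves until none applies. A node spends one unused copy whenever it enters a cluster.
>
> **SEED.** For a node $u$, let $S_u=\{v:|N[v]\,\triangle\,N[u]|\le\gamma d(u)/4\}$. Suppose $S=S_u$ is active, all its nodes fit it, and it is disjoint from all earlier seeds of its class. Then declare $S$ a *seed* and create the cluster $K(S)=S$.
>
> **JOIN.** For an active seed $S$, add a node $v\notin K(S)$ to $K(S)$ if
> (i) $v$ fits $S$, or
> (ii) $g(v,S)\ge\beta|S|$, $|N[v]\cap S|\ge\varepsilon|S|$ and $d(v)\le|S|/\varepsilon$.
>
> **OPEN.** If the search of Lemma 4 returns a solid set, make it a new cluster.

A seed never changes, although its cluster may grow. The scale of $K(S)$ is defined to be that of $S$. A member of $K(S)$ is *regular* if it belongs to $S$ or entered by (i). Otherwise it is a *guest*.

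Neighborhoods only grow. So if one node fits $S$ at some time, and fits $S'$ at the same or a later time, then
$$|S\setminus S'|\le\gamma(|S|+|S'|).\tag{2}$$
In particular, two seeds of one scale intersect if their clusters share a regular member.

### 5.2 Bounds for Copies and Running Time

LEMMA 3. *At each scale, a node is a guest at most $2/(\beta\varepsilon)$ times, and it enters at most $M=\varepsilon^{-O(1)}$ clusters in all.*

PROOF: Fix a node $v$ and a scale $\sigma$. The seeds for which $v$ is regular pairwise intersect, so their classes differ. There are $O(1/\eta)$ of them.

Each entry as a guest brings at least $\beta\sigma$ ML edges at $v$ together for the first time. At the last such entry $d(v)\le2\sigma/\varepsilon$, so there are at most $2/(\beta\varepsilon)$ entries.

Likewise, each OPEN move involving $v$ brings at least $\delta\sigma/2$ of its ML edges together, at a moment when $d(v)\le2\sigma/\delta$. There are at most $4/\delta^2$ such moves. ■

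Thus $M(1+\log_2n)$ copies suffice, and the number of moves is polynomial.

For the search we use the following case of the theorem of Arora, Karger and Karpinski [3] on smooth integer programs. *Fix $\tau>0$. Given weights in $[-2,2]$ on the pairs of an $N$-element set, a deterministic polynomial-time algorithm finds a subset whose internal weight is within $\tau N^2$ of the maximum, and a cut whose weight is within $\tau N^2$ of the minimum.* A side of the cut may be empty.

LEMMA 4. *There is a deterministic polynomial-time search that returns only solid sets. It returns one whenever there are an integer $1\le k\le n$ and a set $C'$ such that $|C'|\le k$, $g(C')\ge\zeta k^2$, and $d(v)\le2k/\varepsilon$ for all $v\in C'$.*

PROOF: Try every $k$, and every $r$-tuple of nodes with $d\le2k/\varepsilon$. Let $U$ consist of the nodes with $d\le2k/\varepsilon$ that lie in $N[u]$ for some $u$ in the tuple. Then $|U|\le D:=2rk/\varepsilon$.

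Suppose $C'$ exists, and draw the tuple from it at random. A node with at least $\zeta k/4$ neighbors in $C'$ is missed by $U$ with probability at most $(1-\zeta/4)^r\le\zeta/4$. So the expected number of ML edges of $C'$ with a missed endpoint is at most $\zeta k^2/2$. For some tuple, therefore, $g(C'\cap U)\ge\zeta k^2/2=5\delta D^2$. By [3] we find $A\subseteq U$ with $g(A)\ge4\delta D^2$. The search discards any tuple for which it finds no such $A$.

The potential
$$\Phi(A)=g(A)-2\delta\binom{|A|}2-2\delta D|A|$$
is now positive. Shrink $A$ by repeating the following steps.

1. If some $v\in A$ has $g(v,A)<2\delta D$, delete it. This increases $\Phi$.
2. Otherwise use [3] to minimize $\Psi(B)=g(B,A\setminus B)-2\delta|B||A\setminus B|$ to within $\delta^3D^2$. If the cut found has $\Psi(B)\ge0$, stop. If not, then $\Phi(B)+\Phi(A\setminus B)=\Phi(A)-\Psi(B)>0$, and we keep a side with positive potential.

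The final set $A$ is nonempty, and $g(v,A)\ge2\delta D$ for each $v\in A$. Hence $|A|\ge2$ and $d(v)\le D\le|A|/\delta$.

Let $B$ be the smaller side of any cut. If $|B|\le\delta D$, then
$$g(B,A\setminus B)\ge2\delta D|B|-|B|^2\ge\delta|B||A\setminus B|.$$
Otherwise $\Psi(B)\ge-\delta^3D^2\ge-\delta|B||A\setminus B|$, which gives the same bound. So $A$ is solid. ■

### 5.3 Pairs That the Algorithm Misses

Fix $t$ and $P$, and write $w=w_t$. Let $H$ be the set of pairs that are together when the moves of time $t$ are finished. Identify $P$ with the set of pairs inside its parts. Then
$$\mathrm{cost}_t(\mathcal C_t)-\mathrm{cost}_t(P)=w(P\setminus H)-w(H\setminus P).\tag{3}$$
The first term is the sum of $g(C)$ over the parts. Call a part $C$ *clean* if $e(C)\le\rho|C|^2$.

LEMMA 5. *Every part satisfies $g(C)\le5\varepsilon\,e(C)$. If $C$ is clean, one cluster $K_C$ contains all $v\in C$ with $e(v)\le\gamma|C|/2$.*

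PROOF: Let $k=|C|$. Suppose first that $C$ is not clean and $g(C)>2\varepsilon\,e(C)$. Delete from $C$ the nodes with $d(v)>2k/\varepsilon$. Each has $e(v)\ge k/\varepsilon$, so its deletion lowers $g$ by at most $\varepsilon\,e(v)$. The remaining set has gain above $\varepsilon\,e(C)>\zeta k^2$. By Lemma 4, OPEN applies, a contradiction.

Now let $C$ be clean. Counting the pairs that $P$ violates gives two facts.

(a) At most $\eta k/2$ nodes outside $C$ have $\varepsilon k/8$ or more neighbors in $C$.

(b) At most $\eta k/2$ nodes of $C$ have $e(v)>\gamma k/8$.

Every set $S$ with $|S\triangle C|\le3\eta k$ is active. Indeed, a halo node outside $S$ either lies in $C\setminus S$ or is counted in (a), and $3.5\eta k\le4\eta|S|$. We next find a seed of this kind.

Choose $u\in C$ with $e(u)\le\rho k$. The set $S_u$ contains every $v\in C$ with $e(v)\le\gamma k/8$, and every $v\in S_u$ has $|N[v]\triangle C|\le\gamma k/3$. By (a) and (b), $|S_u\triangle C|\le\eta k$. Thus $S_u$ is active, and all its nodes fit it.

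Since SEED does not apply, $S_u$ meets a seed $S$ of its own class. By (2), $|S\setminus S_u|\le3\gamma k$, so $|S\setminus C|\le4\gamma k$. Each $v\in S$ fitted $S$ when it was created, and so $|N[v]\cap C|\ge k/2$. Now (a) gives $|S\setminus C|\le\eta k/2$. Since $|S|\ge|S_u|/(1+\eta)\ge(1-2\eta)k$, we obtain $|S\triangle C|\le3\eta k$.

Put $K_C=K(S)$. Every $v\in C$ with $e(v)\le\gamma k/2$ fits the active seed $S$, and so lies in $K_C$.

Let $v\in C\setminus K_C$. Then $e(v)>\gamma k/2$, and one of the conditions of JOIN (ii) fails.

- If $g(v,S)<\beta|S|$, then $g(v,S)\le2\beta k\le4\varepsilon\,e(v)$.
- If $|N[v]\cap S|<\varepsilon|S|$, then $e(v)\ge k/2$ and $g(v,S)\le\varepsilon|S|\le4\varepsilon\,e(v)$.
- If $d(v)>|S|/\varepsilon$, then $e(v)\ge|S|/(2\varepsilon)$ and $g(v,S)\le|S|\le2\varepsilon\,e(v)$.

Every pair in $C$ that is not together has an endpoint in $C\setminus K_C\subseteq C\setminus S$. Since $3\eta k\le\varepsilon\,e(v)$ for each such endpoint $v$,
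$$g(C)\le\sum_{v\in C\setminus K_C}\big(g(v,S)+|S\triangle C|\big)\le5\varepsilon\,e(C).\qquad\blacksquare$$

### 5.4 Pairs That the Algorithm Cannot Separate

It remains to bound the harm done by old merges. A node may lie in about $1/\eta$ seeds of one scale, so charging each cluster separately would cost too much. The next lemma lets us charge these clusters jointly.

For a seed $S$, let $\mathrm{last}(S)\le t$ be the last time at which it is active. Let $\hat S$ be its halo at that time, so that $|\hat S\setminus S|\le4\eta|S|$.

LEMMA 6. *Let $S$ and $S^*$ be intersecting seeds of the same scale, possibly equal, with $\mathrm{last}(S)\le\mathrm{last}(S^*)$. Every $v\in K(S)$ has $|N[v]\cap S^*|\ge\varepsilon|S^*|/4$ from the time it enters $K(S)$. Consequently $K(S)\subseteq\hat S^*$.*

PROOF: We first show that $|S\setminus S^*|\le3\gamma|S^*|$. If $S$ was created no later than $S^*$, this follows from (2). Otherwise (2) gives $|S^*\setminus S|\le3\gamma|S^*|$. When $S$ is created, each $v\in S$ then has $|N[v]\cap S^*|\ge(1-5\gamma)|S^*|$. This happens no later than $\mathrm{last}(S^*)$. Hence $S\subseteq\hat S^*$, and $|S\setminus S^*|\le4\eta|S^*|\le3\gamma|S^*|$.

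A node entering $K(S)$ has $|N[v]\cap S|\ge\varepsilon|S|\ge\varepsilon|S^*|/2$. Therefore $|N[v]\cap S^*|\ge(\varepsilon/2-3\gamma)|S^*|\ge\varepsilon|S^*|/4$. It enters no later than $\mathrm{last}(S^*)$, so it belongs to $\hat S^*$. ■

LEMMA 7. *$w(H\setminus P)\ge-O(\varepsilon)\,e(V)$.*

PROOF: Attribute each pair of $H$ to the move that first brought it together. For an OPEN move on $A$, the attributed pairs outside $P$ had total weight $\frac12\sum_Cg(A\cap C,A\setminus C)\ge0$ at the time of the move. Weights only increase, so these pairs can be ignored.

Group the seeds of each scale as follows. Take an ungrouped seed $S^*$ with the largest $\mathrm{last}(S^*)$ as a *center*. Group it with all ungrouped seeds of that scale that meet it, and repeat. Centers of one scale are disjoint. By Lemma 6, all clusters of a group lie in $\hat S^*$.

*The loss in one group.* Put $s=|S^*|$, and let $C^*$ be the leader of $S^*$. Let $I=S^*\setminus C^*$ and $Y=S^*\cap C^*$. Let $X$ consist of the members of the group's clusters that lie outside $S^*\cup C^*$. Then $|X|\le4\eta s$.

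Let $F$ be the set of pairs outside $P$ attributed to moves of this group. Each has an endpoint in $I\cup X$. We claim that
$$w(F)\ge-O(\gamma)\,s\,(|I|+|X|).\tag{4}$$

A node of $I$ has at most $(\gamma+4\eta)s$ non-neighbors in $\hat S^*$. This accounts for the pairs that meet $I$. Every other pair of $F$ joins some $z\in X$ to $\hat S^*\setminus S^*$ or to $Y$. For each $z$ there are at most $4\eta s$ pairs of the first sort. We divide the pairs from $z$ to $Y$ according to the cluster $K(S)$ in which they first came together.

1. *The node $z$ is regular in $K(S)$.* The seeds concerned pairwise intersect. Let $S'$ be one with the largest $\mathrm{last}(S')$. By Lemma 6 all their clusters lie in $\hat S'$, where $z$ has at most $(\gamma+4\eta)|S'|$ non-neighbors. These pairs weigh at least $-O(\gamma)s$ in total.

2. *The node $z$ is a guest, and the other endpoint is outside $S$.* By Lemma 3 there are at most $\frac2{\beta\varepsilon}\cdot8\eta s=16\gamma s$ such pairs.

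3. *The node $z$ is a guest, and the other endpoint is in $S$.* The move is then the entry of $z$ itself. Consider all pairs from $z$ to $S$ attributed to this entry, over all such $S$ in the group. They are distinct, and their total weight is nonnegative by JOIN (ii). At most $|\hat S^*\setminus Y|\le|I|+4\eta s$ of them do not end in $Y$. So those that end in $Y$ weigh at least $-|I|-4\eta s$.

Summing over $z\in X$ and using $|X||I|\le4\eta s|I|$ proves (4).

*Summing over groups.* A node $x\in I$ has $e(x)\ge(1/2-\gamma)s\ge s/3$, and it lies in at most one center per scale. Hence the sum of $s|I|$ over all groups is at most
$$\sum_x\ \sum_{\sigma\le3e(x)}2\sigma\le12\,e(V).$$
Groups with $|I|\ge\varepsilon s/8$ have $|X|\le|I|$, so the same bound covers their terms $s|X|$.

In any other group, Lemma 6 gives each $z\in X$ at least $\varepsilon s/8$ ML edges to $Y$. The partition $P$ violates all of them, so $s\le8e(z)/\varepsilon$.

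Fix $z$ and a scale $\sigma$, and consider the last time $z$ entered a cluster $K(S)$ of that scale. At that time $d(z)\le2\sigma/\varepsilon$. By Lemma 6, $z$ was by then adjacent to an $\varepsilon/4$ fraction of the center of each group of scale $\sigma$ with $z\in X$. These centers are disjoint, so their sizes sum to at most $8\sigma/\varepsilon^2$.

Summing over $\sigma\le8e(z)/\varepsilon$ and over $z$, the remaining terms $s|X|$ total $O(\varepsilon^{-3})\,e(V)$. Since $\gamma=\varepsilon^4$, the lemma follows from (4). ■

PROOF OF THEOREM 4: Lemmas 3 and 4 bound the copies and the running time. Equation (3), with Lemmas 5 and 7, bounds the cost.

For the additional nodes, call a cluster of scale $\sigma$ *heavy* if it contains a node with $e(v)\ge\delta\sigma/2$. A cluster of scale $\sigma$ has size at most $4\sigma$. By Lemma 3, the heavy clusters therefore have total size $O(M/\delta)\,e(V)$.

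Every cluster that meets two parts is heavy. For a solid set, apply the cut condition to its smallest nonempty intersection with a part. For $K(S)$, either $S$ has a node outside its leader, with $e(v)\ge|S|/3$, or some other member lies outside the leader, with $e(v)\ge\varepsilon|S|$.

By Lemma 5, a cluster inside a clean part $C$ is heavy or is contained in $K_C$. The clusters created inside a part $C$ that is not clean have total size at most $M|C|^2\le M\,e(C)/\rho$.

The only reported clusters not yet counted are sets $K_C\subseteq C$ and unused singletons. These are pairwise disjoint, so their total size is at most $n$. Hence $\mathrm{add}(\mathcal C_t)=O(M/\delta+M/\rho)\,e(V)$. ■

## 6. Can-Link Edges

Scripps and Tan also allow *can-link* pairs, which lie between two thresholds and are never violated. With such pairs the offline and online problems behave differently.

THEOREM 5. *Suppose the CL pairs are fixed and, over time, can-link pairs become ML. For every $\varepsilon\in(0,1)$, an offline algorithm with $O(\varepsilon^{-1}\log n)$ copies and unrestricted running time has ratio $1+\varepsilon$.*

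PROOF: Here $\mathrm{OPT}_t$ is a nondecreasing integer below $n^2$. Divide time into $O(\varepsilon^{-1}\log n)$ intervals, on each of which it is zero or varies by a factor of at most $1+\varepsilon$.

Consider an interval ending at time $\tau$. Let $w$ be $+1$, $-1$ and $0$ on the ML, CL and can-link pairs of time $\tau$. Let $H$ be the set of pairs already together. At the start of the interval, spend one copy of each node on a partition $F$ that maximizes $w(F\setminus H)$.

For any partition $P$, the common refinement $F\cap P$ was also a candidate. Hence $w((F\setminus H)\setminus P)\ge0$. The same held in all earlier intervals, and weights only increase, so $w(H\setminus P)\ge0$. Therefore
$$w(H\cup F)\ge w(H\cup P)\ge w(P).$$
So the new clustering violates at most $\mathrm{OPT}_\tau$ pairs at time $\tau$. At an earlier time $t$ of the interval it violates no more, and $\mathrm{OPT}_\tau\le(1+\varepsilon)\mathrm{OPT}_t$. ■

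THEOREM 6. *Suppose nodes arrive with ML, CL or can-link labels to earlier nodes. For $m\le n^{1/5}$, every deterministic online algorithm with $m$ copies has worst-case ratio $\Omega(n/(m^9\log^3n))$ on inputs with at most $n$ nodes.*

PROOF: First a set $X$ of $h\ge16m^2(m+1)$ nodes arrives, with only can-links among them. The *mass* of a cluster is the number of copies of nodes of $X$ that it holds. Call a cluster *big* if its mass is at least $a=h/(4m(m+1))$. There are at most $4m^2(m+1)$ big clusters.

The adversary plays in rounds. In each round it forms a set $T\subseteq X$ by taking one node from each big cluster. It then chooses $b=\lfloor h/(2(m+1))\rfloor$ disjoint $(m+1)$-subsets of $X\setminus T$, such that no two nodes of one subset share a cluster that is not big. A greedy choice succeeds: at most $h/2$ nodes are already used, at most $h/4$ lie in $T$, and at most $m^2a<h/4$ conflict with the current subset. For each subset a new node arrives, with ML to the subset, CL to $T$, and can-links elsewhere.

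Suppose fewer than $b/2$ pairs are violated after the round. Then at least $b/2$ new nodes are in no violated pair. Each of them has a cluster containing two nodes of its subset. This cluster avoids $T$, so it contains no cluster that was big when the round began. The two copies therefore began the round in different clusters, and for one of them the mass of its cluster has at least doubled.

Thus at least $b/2$ copies see a doubling in the round. At most $mh\log_2(mh)$ doublings can ever occur. So within $\ell=O(m^2\log(mh))$ rounds the algorithm violates at least $b/2$ pairs.

Now isolate every node that ever belonged to a set $T$, and put all other nodes in one part. Each node of $X$ gains at most one ML edge per round, so this partition violates at most $4m^2(m+1)\ell^2$ pairs. The input has $O(mh\log(mh))$ nodes. Taking $h=\Theta(n/(m\log n))$ proves the bound. ■

## 7. Related Work

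Incomplete edges, impure edges, cloning and the overlap measure are taken from Scripps and Tan [20]. Minimizing violations over partitions is the correlation clustering problem of Bansal, Blum and Chawla [4]. It is APX-hard [8]. This does not conflict with Theorem 4, whose output may overlap. Overlapping versions for a single graph are studied in [1, 6, 7].

The closest work is that of Mathieu, Sankur and Schudy [19]. They allow merges but no clones, and they determine the ratio $\Theta(n)$ for node arrivals. Lemma 1 adapts their count of the nodes outside a cluster's leader, and Theorem 1 extends their two-clique example.

Later work avoids their lower bound by changing the model. One may reveal a random sample in advance [13, 18], or assume metric weights [14]. Cohen-Addad, Lattanzi, Maggiori and Parotsidis [10] let each node change cluster $O(\log n)$ times. They obtain a constant ratio and prove that logarithmic recourse is necessary. A change of cluster erases a node's impure edges, while a clone leaves them in place, so their result does not directly give ours.

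Detecting near-cliques by comparing neighborhoods goes back to [4] and is also used in [10]. Treating nearly perfect clusters separately from those that tolerate additive error is an idea from preclustering [11] and from the local search of [12]. Section 5 uses both ideas. Its new ingredient is the accounting for merges that can never be undone.

Overlapping hierarchies date back to Jardine and Sibson [17]. Trees with repeated leaves appear as multi-embeddings [5] and clan embeddings [15], where the aim is low metric distortion. Hierarchical correlation clustering [2, 9] compares the sum of violations over all levels with that of the best dendrogram. We compare each level separately with its own optimum.

## 8. Conclusions and Future Work

For fully labeled graphs, we have determined how much cloning helps an agglomerative clustering compete with the best partition at every threshold. No linkage rule without clones has a sublinear worst-case ratio. With $m$ copies per node the ratio is $\Theta(n^{1/m})$ for fixed $m$, and with $O_\varepsilon(\log n)$ copies it is $1+\varepsilon$, even online.

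Our benchmark is the best partition. We make no claim against the best overlapping clustering. We have also not optimized the dependence on $\varepsilon$, and the exponent in the running time of Theorem 4 grows with $1/\varepsilon$. It would be useful to find the right dependence, and to learn whether randomization can escape Theorem 6.
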